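\documentclass{article}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{theorem}

\theoremstyle{change}
\newtheorem{definition}{Definition:}[section]
\newtheorem{proposition}[definition]{Proposition:}
\newtheorem{theorem}[definition]{Theorem:}
\newtheorem{lemma}[definition]{Lemma:}
\newtheorem{corollary}[definition]{Corollary:}
{\theorembodyfont{\rmfamily}\newtheorem{remark}[definition]{Remark:}}
{\theorembodyfont{\rmfamily}\newtheorem{example}[definition]{Example:}}
\newenvironment{proof}{{\bf Proof:}}{\qquad \hspace*{\fill} $\Box$}

\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\inner}{\operatorname{int}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Sl}{\operatorname{Sl}}
\newcommand{\inv}{\mathrm{inv}}
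\newcommand{\ep}{\varepsilon}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmh}{\mathsf{h}}
\newcommand{\AC}{\mathcal{A}}
\newcommand{\FC}{\mathcal{F}}
\newcommand{\HC}{\mathcal{H}}
\newcommand{\MC}{\mathcal{M}}
\newcommand{\OC}{\mathcal{O}}
\newcommand{\UC}{\mathcal{U}}
\newcommand{\WC}{\mathcal{W}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Invariance Entropy of Chain Control Sets on Flag Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the invariance entropy of every chain control set, hyperbolic or not, of a right-invariant control system on a flag manifold of a non-compact semisimple Lie group. We assume the Lie algebra rank condition on the group, and that the initial states form a compact set of positive volume in the interior of the chain control set. The entropy is the infimum of $\rho-w\rho$ over the vector-valued Floquet exponents of the system, where $\rho$ is the half-sum of the positive roots and $w$ is the shortest Weyl group element labelling the set. Moreover, minimal spanning sets grow purely exponentially. For any control set with nonempty interior, the same expression is the infimal rate for staying in compact subsets of the interior, and it can exceed the entropy of the control set itself.
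\end{abstract}

\section{Introduction}

The invariance entropy $h_{\inv}(B,Q)$ of a control system is the exponential growth rate of the number $r_{\inv}(\tau,B,Q)$ of open-loop controls needed to keep all initial states from $B$ inside $Q$ up to time $\tau$ (cf.~Colonius and Kawan \cite{CKa} and the monograph Kawan \cite{Kaw}). Like the feedback entropy of Nair, Evans, Mareels and Moran \cite{NEM}, it measures the rate at which a controller has to be informed about the state. A basic class of nonlinear systems for which one hopes to compute it is formed by the systems that a right-invariant system on a semisimple Lie group $G$ induces on the flag manifolds $\F_\Theta=G/P_\Theta$. It includes projectivized bilinear systems and controlled matrix Riccati equations. The chain control sets $E_{\Theta,w}\subset\F_\Theta$ correspond to the double cosets $\WC_{\Theta(\phi)}w\WC_\Theta$ in the Weyl group, where $\Theta(\phi)$ is the flag type of the control flow (cf.~Braga Barros and San Martin \cite{BSM}, San Martin and Seco \cite{SMS}).

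With the aim of finding an entropy formula, Da Silva and Kawan \cite{DK1} split the tangent bundle over each $E_{\Theta,w}$ into stable, center and unstable parts, and showed that the center is absent exactly when $\langle\Theta(\phi)\rangle\subset w\langle\Theta\rangle$. In this hyperbolic case they proved in \cite{DK2} that the entropy is the smallest growth rate of the unstable determinant. The remaining sets were taken up in Kawan and Da Silva \cite{KDS} and Da Silva and Kawan \cite{DK3}. These papers give lower bounds, the first when the center bundle has at most subexponential growth, the second when its Morse spectrum is trivial. To our knowledge, no formula covering nontrivial center bundles was available. Such a bundle may carry exponents of both signs, and it need not be dominated by the unstable bundle.

In this paper we compute the entropy of all chain control sets, assuming the Lie algebra rank condition on $G$ and nothing about the center. Let $w$ be the shortest element of its double coset and let $B\subset\inner E_{\Theta,w}$ be compact and of positive volume. We prove that
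\begin{equation*}
  C^{-1}\rme^{h_w\tau}\leq r_{\inv}(\tau,B,E_{\Theta,w})\leq C\rme^{h_w\tau},\qquad
  h_w=\inf_{t>0,\ u}\frac1t(\rho-w\rho)\bigl(\lambda(\psi_{t,u})\bigr),
\end{equation*}
for all $\tau>0$. Here $\psi_{t,u}\in G$ is the solution starting at the neutral element, $\lambda$ is the Jordan projection, and $\rho$ is the half-sum of the positive roots, counted with multiplicities. On projective space, $h_w$ is the infimum of $\lambda_1+\cdots+\lambda_k-k\lambda_{k+1}$ over the Floquet exponents $\lambda_1\geq\lambda_2\geq\cdots$ of periodic controls, where $k$ is the total dimension of the Selgrade bundles above the one considered. It follows that the formula of \cite{DK2} holds unchanged without hyperbolicity, so that expansion in the center costs no information. The entropy is strictly increasing in the Bruhat order, and it is continuous in the vector fields in the sense of Corollary \ref{cor_cont} (cf.~Da Silva and Kawan \cite{DK4} for hyperbolic sets). We also treat all control sets with nonempty interior. There $h_w$ is the infimal rate for staying in compact subsets of the interior, and an example shows that the entropy of the control set itself can be smaller.

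The proof does not linearize along trajectories. It rests on two estimates for a single element $g$ of the system semigroup, with Cartan projection $\kappa(g)$. First, the states that $g$ sends into $E_{\Theta,w}$ lie in finitely many thin tubes around Bruhat cells, of volume at most $C\exp(-(\rho-w\rho)(\kappa(g)))$. Second, $B$ is covered by $C\exp((\rho-w\rho)(\kappa(g)))$ translates of a piece of such a tube, and the translations can be realized by controls. The use of volume for lower bounds goes back to \cite{CKa,Kaw}, and the relation between Bruhat cells and domains of attraction to San Martin \cite{SM}. The modules of highest weight $w\rho-\rho$ that we use are modelled on those of Kostant \cite{Kos}.

Section \ref{sec_control} reviews control sets and invariance entropy. Section \ref{sec_lie} contains the Lie-theoretic background and the volume estimate. In Section \ref{sec_types} we relate the flag types of the system semigroup and of the control flow, and we study the numbers $h_w$. The main results, Theorems \ref{thm_main} and \ref{thm_control}, are proved in Section \ref{sec_entropy}, together with consequences and examples.

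Concerning notation, $\cl$ and $\inner$ stand for closure and interior, and $\#$ for cardinality. The letter $C$ denotes positive constants that may change from line to line. These constants and the terms $O(1)$ may depend on the system and on fixed compact sets, but not on times, controls or variable group elements.

\section{Control Systems and Invariance Entropy}\label{sec_control}

The standard facts quoted in this section are taken from Colonius and Kliemann \cite[Ch.~3 and 4]{CKl}.

\subsection{Control Sets and Chain Control Sets}

Consider a smooth control-affine system
\begin{equation}\label{eq_sys}
  \dot x(t)=f_0(x(t))+\sum_{i=1}^m u_i(t)f_i(x(t)),\quad u\in\UC,
\end{equation}
on a compact manifold $X$. The set $\UC$ consists of the measurable functions from $\R$ to a compact convex set $U\subset\R^m$ with $0\in\inner U$. It is compact and metrizable in the weak$^*$-topology. We write $\varphi(t,x,u)$ for the solutions, $\OC^+(x)$ for the set reachable from $x$, $\theta_tu=u(t+\cdot)$ for the shift, and $\phi_t(u,x)=(\theta_tu,\varphi(t,x,u))$ for the \emph{control flow}.

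A \emph{control set} is a maximal set $D$ such that every $x\in D$ has a forward trajectory in $D$ and satisfies $D\subset\cl\OC^+(x)$. A \emph{controlled $(\ep,T)$-chain} is a finite sequence of trajectory pieces of duration at least $T$, each followed by a jump of size less than $\ep$. A \emph{chain control set} is a maximal set $E$ such that every point of $E$ lies on a complete trajectory in $E$, and any two points of $E$ are joined by controlled $(\ep,T)$-chains for all $\ep,T>0$. We need the following facts.
\begin{enumerate}
\item[(C1)] Distinct control sets are disjoint. If the system is locally accessible and $\inner D\neq\emptyset$, then $D\subset\cl\inner D$, and $\inner D\subset\OC^+(x)$ for all $x\in D$.
\item[(C2)] Chain control sets are compact. Passing from $E$ to its lift $\{(u,x):\varphi(\R,x,u)\subset E\}$ is a bijection onto the set of chain recurrent components of $\phi$. Its inverse is the projection to $X$.
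\end{enumerate}

\begin{lemma}\label{lem_noreturn}
Let $Q$ be a chain control set, or the interior of a control set of a locally accessible system. Then a trajectory segment with both endpoints in $Q$ lies in $Q$.
\end{lemma}

\begin{proof}
In the first case, prolong the segment inside $Q$ to a complete trajectory. A chain from or to a point of the segment may begin or end with a long piece of this trajectory. Hence adding the segment to $Q$ preserves both defining properties, and maximality gives the claim. In the second case, (C1) and maximality show that the segment lies in the control set. This also holds for all nearby initial points, so the segment lies in the interior.
\end{proof}

\subsection{Invariance Entropy}

A pair $(B,Q)$ of subsets of $X$ is \emph{admissible} if $B$ is compact and every $x\in B$ has a forward trajectory in $Q$. A set of controls is \emph{$(\tau,B,Q)$-spanning} if for every $x\in B$ it contains some $u$ with $\varphi([0,\tau],x,u)\subset Q$. With $r_{\inv}(\tau,B,Q)$ the least cardinality of such a set, the \emph{invariance entropy} is
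\begin{equation*}
  h_{\inv}(B,Q):=\limsup_{\tau\to\infty}\frac1\tau\log r_{\inv}(\tau,B,Q).
\end{equation*}
The \emph{outer invariance entropy} is the supremum of $h_{\inv}(B,Q')$ over the $\ep$-neighborhoods $Q'$ of $Q$.

\section{Flag Manifolds and Bruhat Cells}\label{sec_lie}

For the structure theory used here we refer to Duistermaat, Kolk and Varadarajan \cite{DKV}, Knapp \cite{Kna} and Warner \cite{War}.

\subsection{Semisimple Lie Groups}

Let $G$ be a connected non-compact semisimple Lie group with finite center and Iwasawa decomposition $G=KAN^+$. We use the following notation: $\fa^+\subset\fa$ is the open Weyl chamber, $A^+=\exp\fa^+$, $\Pi^\pm$ are the positive and negative roots, $\Sigma$ the simple roots, $\fg_\alpha$ the root spaces, $n_\alpha=\dim\fg_\alpha$, and $M$ is the centralizer of $\fa$ in $K$. Elements of the Weyl group $\WC$ are represented in $K$. The Lie algebra $\fg$ and its exterior powers carry the inner products defined by the Cartan involution, so that $K$ acts isometrically and $A$ by self-adjoint maps.

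For $\Theta\subset\Sigma$, let $\langle\Theta\rangle$ be the set of roots in the span of $\Theta$, and $\WC_\Theta$ the group generated by the reflections $r_\alpha$, $\alpha\in\Theta$. The parabolic subgroup of type $\Theta$ and its opposite are $P_\Theta=Z_\Theta N^+_\Theta$ and $P_\Theta^-=Z_\Theta N^-_\Theta$, where $Z_\Theta=P_\Theta\cap P^-_\Theta$ and $N^\pm_\Theta$ has the Lie algebra $\fn^\pm_\Theta=\sum_{\alpha\in\Pi^\pm\backslash\langle\Theta\rangle}\fg_\alpha$. We put $K_\Theta=K\cap Z_\Theta$ and $N^\pm(\Theta)=N^\pm\cap Z_\Theta$. The flag manifold $\F_\Theta=G/P_\Theta$ has the base point $b_\Theta$ and a $K$-invariant Riemannian metric with volume $\vol$. For $\Theta=\emptyset$ we write $P$, $P^-$ and $b_0$.

The \emph{Cartan projection} $\kappa(g)\in\cl\fa^+$ is defined by $g\in K\exp(\kappa(g))K$, and the \emph{Jordan projection} by $\lambda(g)=\lim_{j\to\infty}\kappa(g^j)/j$. If $N$ is a connected subgroup of $N^+$ or $N^-$ normalized by $A$, we write $N[r]$ for the image under $\exp$ of the closed $r$-ball in its Lie algebra. The following facts are standard.
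\begin{enumerate}
\item[(L1)] If $h,h'$ range over a compact subset of $G$, then $\kappa(hgh')=\kappa(g)+O(1)$, and the derivatives of $h^{\pm1}$ on $\F_\Theta$ are bounded. The map $\lambda$ is invariant under conjugation. For $man\in MAN^+$, the vector $\lambda(man)$ is the $\WC$-conjugate of $\log a$ in $\cl\fa^+$, which is a $1$-Lipschitz function of $\log a$.
\item[(L2)] Let $a\in\cl A^+$. Then $a^{-1}N[r]a\subset N[r]$ if $N\subset N^+$, and $aN[r]a^{-1}\subset N[r]$ if $N\subset N^-$.
\item[(L3)] Let $\Delta\subset\Sigma$. The sets $N^+_\Delta P^-_\Delta$ and $N^-_\Delta P_\Delta$ are open and dense in $G$, and $N^-(\Delta)MAN^+(\Delta)$ is dense in $Z_\Delta$. Moreover, $P^-_\Delta wb_\Theta=\bigcup_{v\in\WC_\Delta w}N^-vb_\Theta$.
\item[(L4)] We have $Z_\Delta=K_\Delta AN^+(\Delta)$. Each $z\in Z_\Delta$ lies in $K_\Delta\exp(\kappa_\Delta(z))K_\Delta$ for a unique $\kappa_\Delta(z)\in\fa$ on which all roots in $\Delta$ are nonnegative.
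\end{enumerate}

\subsection{Reduced Elements of the Weyl Group}

Fix $\Theta\subset\Sigma$. For $v\in\WC$ put $N_v^\pm:=N^\pm\cap vN^-_\Theta v^{-1}$ and $\Omega_v:=vN^-b_\Theta$. Then $N^\pm vb_\Theta=N^\pm_vvb_\Theta$, the set $\Omega_v$ is open, and
\begin{equation}\label{eq_chart}
  N^+_v\times N^-_v\rightarrow\Omega_v,\quad (n,\bar n)\mapsto n\bar nvb_\Theta,
\end{equation}
is a diffeomorphism. The roots of $N^+_v$ form the set $\Pi_v:=\Pi^+\cap v(\Pi^-\backslash\langle\Theta\rangle)$. Hence the map $n\mapsto a^{-1}na$ multiplies the Haar measure of subsets of $N^+_v$ by $\exp(-\sigma_{\Theta,v}(\log a))$, where
\begin{equation*}
  \sigma_{\Theta,v}:=\sum_{\alpha\in\Pi_v}n_\alpha\alpha.
\end{equation*}
With $\rho=\frac12\sum_{\alpha\in\Pi^+}n_\alpha\alpha$ we also define
\begin{equation*}
  \sigma_w:=\rho-w\rho=\sum_{\alpha\in\Pi^+\cap w\Pi^-}n_\alpha\alpha,\quad w\in\WC.
\end{equation*}
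This functional is nonnegative on $\cl\fa^+$.

Each double coset $\WC_\Delta w\WC_\Theta$ has a unique shortest element. It is characterized by $w^{-1}\Delta\subset\Pi^+$ and $w\Theta\subset\Pi^+$, and we call it \emph{$(\Delta,\Theta)$-reduced}. For such $w$ the set $\Pi_w$ equals $\Pi^+\cap w\Pi^-$ and does not meet $\langle\Delta\rangle$. In particular, $\sigma_{\Theta,w}=\sigma_w$. Let $d=\dim N^+_w$, let $e_w\in\bigwedge^d\fg$ be a unit vector spanning the top exterior power of $\sum_{\alpha\in\Pi_w}\fg_{-\alpha}$, and let $V_w$ be the span of $Z_\Delta e_w$. We write $\|z\|_w$ for the operator norm of $z\in Z_\Delta$ on $V_w$.

\begin{lemma}\label{lem_reduced}
If $w$ is $(\Delta,\Theta)$-reduced, the following assertions hold:
\begin{enumerate}
\item[(i)] $N^+(\Delta)$ fixes $e_w$ and $wb_\Theta$, and $P^-_\Delta wb_\Theta\subset\cl(N^-wb_\Theta)$.
\item[(ii)] $\|z\|_w=\max_{k\in K_\Delta}|zke_w|=\exp(-\sigma_w(\kappa_\Delta(z)))$ for all $z\in Z_\Delta$.
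\item[(iii)] $\sigma_{\Theta,v}\geq\sigma_w$ on $\cl\fa^+$ for all $v\in\WC_\Delta w$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\alpha\in\Pi_w$ and $\beta\in\Pi^+\cap\langle\Delta\rangle$. Since $\alpha\notin\langle\Delta\rangle$, the difference $\alpha-\beta$ is nonzero, and it is positive if it is a root. In that case $w^{-1}\alpha-w^{-1}\beta$ is negative, so $\alpha-\beta\in\Pi_w$. Thus the unipotent group $N^+(\Delta)$ normalizes $\sum_{\alpha\in\Pi_w}\fg_{-\alpha}$ and therefore fixes $e_w$. It fixes $wb_\Theta$ because $w^{-1}N^+(\Delta)w\subset N^+$. As $MA$ also fixes $wb_\Theta$, (L3) gives the rest of (i).

The line $\R e_w$ is invariant under $MAN^+(\Delta)$ and has weight $-\sigma_w$. By (L3), $V_w$ is spanned by $N^-(\Delta)e_w$. So its weights have the form
\begin{equation}\label{eq_weights}
  -\sigma_w-\sum_{\beta\in\Delta}c_\beta\beta,\quad c_\beta\geq0.
\end{equation}
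Hence the largest eigenvalue of $\exp\kappa_\Delta(z)$ on $V_w$ is the one belonging to $e_w$, and (L4) yields (ii).

Finally, let $v=w_1w$ with $w_1\in\WC_\Delta$. Since $w_1$ permutes $\Pi^+\backslash\langle\Delta\rangle$, we have $w_1\Pi_w\subset\Pi_v$, so $\sigma_{\Theta,v}\geq w_1\sigma_w$ on $\cl\fa^+$. The vector $w_1e_w\in V_w$ has weight $-w_1\sigma_w$, and \eqref{eq_weights} gives $w_1\sigma_w\geq\sigma_w$ on $\cl\fa^+$.
\end{proof}

\subsection{A Volume Estimate}

\begin{proposition}\label{prop_tube}
Let $w$ be $(\Delta,\Theta)$-reduced. The open set $\Omega:=\bigcup_{v\in\WC_\Delta w}N^+\Omega_v$ contains $P_\Delta P^-_\Delta wb_\Theta$, and for every compact $L\subset\Omega$ there is $C>0$ with
\begin{equation*}
  \vol(a^{-1}L)\leq C\rme^{-\sigma_w(\log a)}\mbox{\quad for all\ }a\in\cl A^+.
\end{equation*}
\end{proposition}

\begin{proof}
The inclusion follows from $P_\Delta P^-_\Delta=N^+_\Delta P^-_\Delta$, from (L3), and from $N^-vb_\Theta\subset\Omega_v$.

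The set $L$ is a finite union of sets $nL'$ with $n\in N^+$ and $L'$ compact in some $\Omega_v$, $v\in\WC_\Delta w$. We have $a^{-1}nL'=(a^{-1}na)a^{-1}L'$, and $a^{-1}na$ stays bounded by (L2). By (L1) we may therefore assume $L\subset\Omega_v$. Then $L\subset N^+_v[r]N^-_vvb_\Theta$ for some $r>0$.

Let $J(n,\bar n)$ be the density of $\vol$ in the chart \eqref{eq_chart} with respect to the product of the Haar measures. The action of $N^+_v$ preserves this product. Hence $J(n,\bar n)/J(1,\bar n)$ is the Jacobian of $n$ at $\bar nvb_\Theta$, and
\begin{equation*}
  C^{-1}J(1,\bar n)\leq J(n,\bar n)\leq CJ(1,\bar n)\mbox{\quad for all\ }n\in N^+_v[r],\ \bar n\in N^-_v.
\end{equation*}
Since $\F_\Theta$ has finite volume, the left inequality shows that $J(1,\cdot)$ is integrable over the whole group $N^-_v$. The right inequality then gives
\begin{equation*}
  \vol(RN^-_vvb_\Theta)\leq C\,\mathrm{Haar}(R)\mbox{\quad for all compact\ }R\subset N^+_v[r].
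\end{equation*}
By (L2) we can take $R=a^{-1}N^+_v[r]a$. Then $a^{-1}L\subset RN^-_vvb_\Theta$, and the Haar measure of $R$ is a constant multiple of $\exp(-\sigma_{\Theta,v}(\log a))$. Lemma \ref{lem_reduced}(iii) completes the proof.
\end{proof}

\section{Right-Invariant Systems and Their Flag Types}\label{sec_types}

From now on, $f_0,\ldots,f_m$ are right-invariant vector fields on $G$ that satisfy the \emph{Lie algebra rank condition}, i.e., they generate $\fg$. Let $\psi_{t,u}$ be the solution of \eqref{eq_sys} on $G$ with $\psi_{0,u}=1$. The induced system on $\F_\Theta$ has the solutions $\varphi(t,x,u)=\psi_{t,u}x$ and is locally accessible. The sets $S_\tau:=\{\psi_{\tau,u}:u\in\UC\}$, $\tau\geq0$, are compact and satisfy $S_tS_\tau=S_{t+\tau}$. Their union $S$ is a semigroup in which $\inner S$ is a dense two-sided ideal.

\subsection{Control Sets}

Consider the open set
\begin{equation*}
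  \FC:=\left\{q\in G\ :\ qA^+q^{-1}\cap\inner S\neq\emptyset\right\}.
\end{equation*}
We quote the following result of San Martin and Tonelli \cite{STo} in the form given by Ayala, Da Silva and San Martin \cite[Sec.~2.2.2 and Prop.~3.1]{ADS}. It is stated there for the core $\{x\in D:x\in(\inner S)x\}$ of a control set $D$. The core is open, and it equals $\inner D$ by (C1), because $1\in\cl\inner S$.

\begin{theorem}\label{thm_st}
The set $\FC$ is nonempty, and the following assertions hold:
\begin{enumerate}
\item[(i)] For all $\Theta\subset\Sigma$ and $w\in\WC$, the set $\FC wb_\Theta$ is the interior of a control set $D_{\Theta,w}$. Every control set in $\F_\Theta$ with nonempty interior has this form. The set $D_{\Theta,1}$ is compact and $S$-invariant.
\item[(ii)] There is a set $\Theta(S)\subset\Sigma$, the \emph{flag type of $S$}, such that $D_{\Theta,v}=D_{\Theta,w}$ iff $v\in\WC_{\Theta(S)}w\WC_\Theta$.
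\end{enumerate}
\end{theorem}

The \emph{domain of attraction} $\AC_{\Theta,w}:=S^{-1}\inner D_{\Theta,w}$ is open and $S^{-1}$-invariant. By (C1) it contains $D_{\Theta,w}$, and $\inner D_{\Theta,w}\subset Sx$ for all $x\in\AC_{\Theta,w}$.

\begin{lemma}\label{lem_cells}
For every $q\in\FC$ it holds that:
\begin{enumerate}
\item[(i)] $qP^-wb_\Theta\subset\AC_{\Theta,w}$.
\item[(ii)] $qPwb_\Theta\subset(\inner S)x$ for all $x\in\AC_{\Theta,w}$.
\item[(iii)] $D_{\Theta(S),1}\subset qN^-b_{\Theta(S)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $s\in qA^+q^{-1}\cap\inner S$. For $y\in qP^-wb_\Theta=qN^-wb_\Theta$ we have $s^jy\to qwb_\Theta\in\inner D_{\Theta,w}$, which gives (i). Likewise, for $y\in qPwb_\Theta$ there is $j\geq1$ with $s^{-j}y\in\inner D_{\Theta,w}\subset Sx$, which gives (ii). A point $y\in D_{\Theta(S),1}$ lies in some cell $qN^-vb_{\Theta(S)}$. Then $\lim s^jy=qvb_{\Theta(S)}$ belongs to both $D_{\Theta(S),1}$ and $D_{\Theta(S),v}$. Hence $v\in\WC_{\Theta(S)}$, which proves (iii).
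\end{proof}

The next lemma adapts the Cartan decomposition to the semigroup. It is used in both entropy estimates, and it requires no regularity of $\kappa(g)$.

\begin{lemma}\label{lem_cartan}
There are compact sets $\HC_1\subset\FC P$ and $\HC_2\subset\FC P^-$ such that every $g\in G$ can be written as
\begin{equation*}
  g=g_2ag_1^{-1},\qquad g_1\in\HC_1,\quad g_2\in\HC_2,\quad a=\exp\kappa(g).
\end{equation*}
If $g\in S$, then $g_2b_\Delta\in D_{\Delta,1}$ for all $\Delta\subset\Sigma$.
\end{lemma}

\begin{proof}
Fix a nonempty open set $O$ with compact closure in $\FC$. By (L3), for each $y\in G$ there are $n\in N^+$ and $p^-\in P^-$ with $yn\in Op^-$. The same pair works for all elements near $y$, so finitely many pairs suffice when $y$ ranges over a compact set. The analogous statement holds for $N^-$ and $P$.

Write $g=k_2ak_1^{-1}$ with $k_1,k_2\in K$, and choose $(n,p^-)$ from a fixed finite set with $k_2n\in Op^-$. By (L2), the element $y=k_1a^{-1}na$ lies in a fixed compact set. Choose $(\bar n,p)\in N^-\times P$ from a fixed finite set with $y\bar n\in Op$, and put
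\begin{equation*}
  g_1:=y\bar n,\qquad g_2:=k_2n\,(a\bar na^{-1}).
\end{equation*}
Then $g_2ag_1^{-1}=k_2nay^{-1}=g$. Moreover, $g_1\in Op$ and $g_2\in Op^-N^-[r]$ for a fixed $r$, again by (L2). This defines $\HC_1$ and $\HC_2$. Finally, $g_1b_\Delta\in\FC b_\Delta\subset D_{\Delta,1}$ and $g_2b_\Delta=gg_1b_\Delta$, so the last claim follows from $S$-invariance.
\end{proof}

\subsection{Morse Sets}

By \cite[Thm.~9.11]{BSM} and \cite[Thm.~5.2]{SMS}, the control flow determines an element $H_\phi\in\cl\fa^+$ and a continuous map
\begin{equation*}
  \rmh:\UC\rightarrow\Ad(G)H_\phi,\qquad \rmh(\theta_tu)=\Ad(\psi_{t,u})\rmh(u),
\end{equation*}
with the properties listed in Theorem \ref{thm_morse}. The set $\Theta(\phi):=\{\alpha\in\Sigma:\alpha(H_\phi)=0\}$ is the \emph{flag type of $\phi$}. In the rest of this section we abbreviate $\Delta=\Theta(\phi)$.

Since $\rmh(\UC)$ is compact, we can choose elements $q(u)$ in a fixed compact subset of $G$ with $\rmh(u)=\Ad(q(u))H_\phi$. This choice need not be continuous. Then
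\begin{equation*}
  z(t,u):=q(\theta_tu)^{-1}\psi_{t,u}q(u)
\end{equation*}
lies in the centralizer $Z_\Delta$ of $H_\phi$ and satisfies $z(t+\tau,u)=z(t,\theta_\tau u)z(\tau,u)$.

\begin{theorem}\label{thm_morse}
The following assertions hold:
\begin{enumerate}
\item[(i)] The chain recurrent components of $\phi$ on $\UC\times\F_\Theta$ are the Morse sets $\MC_\Theta(w)=\{(u,x):x\in q(u)Z_\Delta wb_\Theta\}$. We have $\MC_\Theta(v)=\MC_\Theta(w)$ iff $v\in\WC_\Delta w\WC_\Theta$.
\item[(ii)] The set $\{(u,x):x\in q(u)N^-b_\Delta\}\subset\UC\times\F_\Delta$ is open and $\phi$-invariant.
\item[(iii)] There are $C,\mu>0$ such that for all $t\geq0$ and $u\in\UC$,
\begin{equation*}
  \bigl\|\Ad(z(t,u))|_{\fn^-_\Delta}\bigr\|=\bigl\|\Ad(z(t,u))^{-1}|_{\fn^+_\Delta}\bigr\|\leq C\rme^{-\mu t}.
\end{equation*}
\end{enumerate}
\end{theorem}

For (i) and (ii) see \cite[Prop.~5.4 and 5.5]{SMS}. The second of these propositions conjugates the flow on the set in (ii) to the linear flow given by $\Ad(z(t,u))|_{\fn^-_\Delta}$, and takes the attractor $\MC_\Delta(1)$ to the zero section. The estimate in (iii) then follows from \cite[Lem.~5.2.7]{CKl}, cf.~\cite[Sec.~4]{DK1}. The two norms agree because the Killing form identifies $\fn^+_\Delta$ with the dual of $\fn^-_\Delta$.

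By (C2), the chain control sets in $\F_\Theta$ are
\begin{equation}\label{eq_E}
  E_{\Theta,w}=\bigcup_{u\in\UC}q(u)Z_\Delta wb_\Theta.
\end{equation}
The first assertion of the next lemma is essentially contained in \cite{ADS}. We include a proof in order to match the labels.

\begin{lemma}\label{lem_chain}
The following assertions hold:
\begin{enumerate}
\item[(i)] $D_{\Theta,w}\subset E_{\Theta,w}$ for all $\Theta$ and $w$.
\item[(ii)] $D_{\Delta,1}\subset q(u)N^-b_\Delta$ for all $u\in\UC$.
\item[(iii)] If $w$ is $(\Delta,\Theta)$-reduced, then $\inner E_{\Theta,w}\subset\AC_{\Theta,w}$.
\end{enumerate}
\end{lemma}

\begin{proof}
To show (i), let $q\in\FC$. Then $qaq^{-1}=\psi_{\tau,u}$ for some $a\in A^+$, some $\tau>0$ and a $\tau$-periodic control $u$. The element $\Ad(q^{-1})\rmh(u)$ is fixed by $\Ad(a)$, so it lies in $\fm\oplus\fa$, where $\fm$ is the Lie algebra of $M$. It is conjugate to $H_\phi$, so its $\ad$-spectrum is real. Hence it lies in $\fa$ and equals $vH_\phi$ for some $v\in\WC$. Thus $q(u)=qvz_0$ with $z_0\in Z_\Delta$, and $z(j\tau,u)=z_0^{-1}v^{-1}a^jvz_0$. By Theorem \ref{thm_morse}(iii), every root that is negative on $vH_\phi$ is negative on $\log a$. So $vH_\phi\in\cl\fa^+$, which forces $v\in\WC_\Delta$ and $q\in q(u)Z_\Delta$. This gives $\FC wb_\Theta\subset E_{\Theta,w}$, and (i) follows by taking closures.

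To show (ii), let $x\in D_{\Delta,1}$. The $\omega$-limit set of $(u,x)$ is an invariant subset of $\UC\times D_{\Delta,1}$. By (i) and (C2) it lies in $\MC_\Delta(1)$, and hence in the open invariant set of Theorem \ref{thm_morse}(ii). So $(u,x)$ lies in that set as well.

To show (iii), let $x\in\inner E_{\Theta,w}$. The set $V=(\inner S)x$ is open and $S$-invariant, and it meets $E_{\Theta,w}$ because $1\in\cl\inner S$. By \eqref{eq_E}, it contains $q(u)N^+_\Delta[\delta]y$ for some $u\in\UC$, $y\in Z_\Delta wb_\Theta$ and $\delta>0$. Applying $\psi_{t,u}$ and Theorem \ref{thm_morse}(iii), we obtain
\begin{equation*}
  V\supset q(\theta_tu)\,N^+_\Delta[C^{-1}\rme^{\mu t}\delta]\,z(t,u)y\mbox{\quad for all\ }t\geq0.
\end{equation*}
By (L3) and compactness there is $r>0$ such that $q(u')N^+_\Delta[r]$ meets the open set $\FC P^-_\Delta$ for every $u'\in\UC$. Taking $t$ large, we see that $V$ meets $qP^-_\Delta wb_\Theta$ for some $q\in\FC$. Since $V$ is open, it meets $qN^-wb_\Theta$ by Lemma \ref{lem_reduced}(i). This cell lies in $\AC_{\Theta,w}$ by Lemma \ref{lem_cells}(i), so $x\in\AC_{\Theta,w}$.
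\end{proof}

\subsection{Cartan and Floquet Growth Rates}

For $w\in\WC$ we define
\begin{equation*}
  m_w(\tau):=\min_{g\in S_\tau}\sigma_w(\kappa(g)),\qquad
  h_w:=\inf_{\tau>0}\ \inf_{g\in S_\tau}\frac1\tau\sigma_w(\lambda(g))\geq0.
\end{equation*}
Here $\lambda(\psi_{\tau,u})/\tau$ is the vector of Floquet exponents of the $\tau$-periodic control that agrees with $u$ on $[0,\tau)$.

\begin{proposition}\label{prop_rates}
The following assertions hold:
\begin{enumerate}
\item[(i)] For every $w\in\WC$ we have $m_w(\tau)\geq h_w\tau-C$ and $m_w(\tau)/\tau\to h_w$ as $\tau\to\infty$.
\item[(ii)] $\kappa_\Delta(z(\tau,u))=\kappa(\psi_{\tau,u})+O(1)$ for $\tau\geq0$. Moreover, $\alpha(\lambda(g))\geq\mu\tau$ for all $g\in S_\tau$ and $\alpha\in\Pi^+\backslash\langle\Delta\rangle$.
\item[(iii)] If $w$ is $(\Delta,\Theta)$-reduced, then
\begin{equation}\label{eq_super}
  \sigma_w(\kappa(g'g))\geq\sigma_w(\kappa(g'))+\sigma_w(\kappa(g))-C\mbox{\quad for all\ }g,g'\in S,
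\end{equation}
and $m_w(\tau)\leq h_w\tau+C$ with the same constant.
\end{enumerate}
\end{proposition}

\begin{proof}
The first part of (i) is a closing argument in the spirit of Abels, Margulis and Soifer \cite{AMS} and Benoist \cite{Ben}. For $x\in D_{\emptyset,1}$ and $y\in\HC_1b_0$, Lemma \ref{lem_cells}(ii) provides $s\in\inner S$ with $sx=y$. Let $O$ be a compact neighborhood of $1$ with $OsO^{-1}\subset S$. Any point of $Ox$ is mapped to any point of $Oy$ by an element of $OsO^{-1}$. By compactness of $D_{\emptyset,1}\times\HC_1b_0$, the element $s$ can thus be taken from a fixed compact subset of $S$.

Now write $g\in S_\tau$ as $g_2ag_1^{-1}$ by Lemma \ref{lem_cartan}, and choose such an $s$ with $sg_2b_0=g_1b_0$. Then $p=g_1^{-1}sg_2$ is a bounded element of $P=MAN^+$, and $sg=g_1(pa)g_1^{-1}$. By (L1), $\lambda(sg)=\kappa(g)+O(1)$. Since $sg\in S_t$ for some $t\geq\tau$,
\begin{equation*}
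  \sigma_w(\kappa(g))\geq\sigma_w(\lambda(sg))-C\geq h_w\tau-C.
\end{equation*}
If $u$ is $\tau$-periodic, then $\kappa(\psi_{t,u})/t\to\lambda(\psi_{\tau,u})/\tau$ by (L1). So $\limsup m_w(t)/t\leq h_w$, and (i) follows.

By (L4) and Theorem \ref{thm_morse}(iii), $\alpha(\kappa_\Delta(z(\tau,u)))\geq\mu\tau-C$ for $\alpha\in\Pi^+\backslash\langle\Delta\rangle$. For large $\tau$, uniformly in $u$, the vector $\kappa_\Delta(z(\tau,u))$ therefore lies in $\cl\fa^+$ and equals $\kappa(z(\tau,u))=\kappa(\psi_{\tau,u})+O(1)$. For bounded $\tau$ all these vectors are bounded. Applying the estimates to the powers of $g$ gives the rest of (ii).

If $w$ is reduced, (ii) and Lemma \ref{lem_reduced}(ii) yield
\begin{equation}\label{eq_norm}
  \sigma_w(\kappa(\psi_{\tau,u}))=-\log\|z(\tau,u)\|_w+O(1).
\end{equation}
Concatenating controls for $g$ and $g'$, we get \eqref{eq_super} from submultiplicativity of the norm. Hence $m_w(j\tau)\geq j(m_w(\tau)-C)$. Dividing by $j$ and using (i) completes the proof.
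\end{proof}

\section{Invariance Entropy on Flag Manifolds}\label{sec_entropy}

We keep the assumptions of Section \ref{sec_types} and begin with the two estimates for a single element of $S$. The first one will be applied with $\Delta=\Theta(\phi)$ and with $\Delta=\Theta(S)$.

\begin{proposition}\label{prop_lower}
Let $\Delta\subset\Sigma$ and let $w$ be $(\Delta,\Theta)$-reduced. Let $Q\subset\F_\Theta$ be a compact set each point of which lies in $qZ_\Delta wb_\Theta$ for some $q\in G$ with $D_{\Delta,1}\subset qN^-b_\Delta$. Then $Q$ has a compact neighborhood $Q_0$ such that
\begin{equation*}
  \vol(g^{-1}Q_0)\leq C\rme^{-\sigma_w(\kappa(g))}\mbox{\quad for all\ }g\in S.
\end{equation*}
Consequently, $r_{\inv}(\tau,B,Q_0)\geq C^{-1}\vol(B)\rme^{h_w\tau}$ whenever $(B,Q_0)$ is admissible.
\end{proposition}

\begin{proof}
The set $\HC=\{g_2\in\HC_2:g_2b_\Delta\in D_{\Delta,1}\}$ is compact. For $g_2\in\HC$ and $q$ as in the statement we have $q^{-1}g_2\in N^-P_\Delta$. Therefore
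\begin{equation*}
  g_2^{-1}qZ_\Delta wb_\Theta\subset P_\Delta P^-_\Delta wb_\Theta\subset\Omega,
\end{equation*}
with $\Omega$ from Proposition \ref{prop_tube}. Thus $\HC^{-1}Q\subset\Omega$. As $\Omega$ is open, $L=\HC^{-1}Q_0$ lies in $\Omega$ for some compact neighborhood $Q_0$ of $Q$. For $g\in S$, Lemma \ref{lem_cartan} gives $g^{-1}Q_0\subset g_1a^{-1}L$. The volume bound now follows from Proposition \ref{prop_tube} and (L1).

When $u$ runs through a $(\tau,B,Q_0)$-spanning set, the sets $\psi_{\tau,u}^{-1}Q_0$ cover $B$. Each has volume at most $C\exp(-m_w(\tau))$, and Proposition \ref{prop_rates}(i) gives the last claim.
\end{proof}

\begin{proposition}\label{prop_upper}
Assume $w\Theta\subset\Pi^+$. Let $B\subset\AC_{\Theta,w}$ be compact and let $V\subset D_{\Theta,w}$ be open and nonempty. Then there is $C>0$ such that for every $g\in S$ there is a set $F\subset SgS$ with
\begin{equation*}
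  B\subset\bigcup_{f\in F}f^{-1}V\mbox{\quad and\quad}\#F\leq C\rme^{\sigma_w(\kappa(g))}.
\end{equation*}
\end{proposition}

\begin{proof}
The proof has four steps. The choices in the first two do not depend on $g$.

\emph{Step 1.} By Lemma \ref{lem_cells}(i), the compact set $\HC_2wb_\Theta$ lies in the open set $\AC_{\Theta,w}$. Fix $\ep>0$ with
\begin{equation*}
  L:=\HC_2N^+_w[\ep]N^-_w[\ep]wb_\Theta\subset\AC_{\Theta,w}.
\end{equation*}
Every point of $L$ can be steered into $V$. Since $L$ is compact, there is a finite set $F_0\subset S$ with $L\subset F_0^{-1}V$.

\emph{Step 2.} For $(x_*,g_*)\in B\times\HC_1$, Lemma \ref{lem_cells}(ii) provides $s\in\inner S$ with $sx_*=g_*wb_\Theta$. There are $\delta>0$ and an open neighborhood $O\times O'$ of $(x_*,g_*)$ such that for all $(x,g_1)\in O\times O'$,
\begin{equation}\label{eq_local}
  g_1N^+_w[\delta]g_1^{-1}s\subset S\mbox{\quad and\quad}g_1^{-1}sx\in N^+_w[\delta]N^-_w[\ep]wb_\Theta.
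\end{equation}
Indeed, the first condition holds for small $\delta$ and $O'$. After shrinking $O$ and $O'$, the second holds because \eqref{eq_chart} is a chart. We cover $B\times\HC_1$ by finitely many such products, each with its own $s$ and $\delta$.

\emph{Step 3.} We claim that for each of these $\delta$ and every $a\in\cl A^+$ there is $\Gamma\subset N^+_w[\delta]$ with
\begin{equation}\label{eq_net}
  N^+_w[\delta]\subset\Gamma\,a^{-1}N^+_w[\ep]a,\qquad\#\Gamma\leq C\rme^{\sigma_w(\log a)}.
\end{equation}
Choose $\eta>0$ with $N^+_w[\eta]N^+_w[\eta]\subset N^+_w[\ep]$, and put $R=a^{-1}N^+_w[\eta]a$. This set is symmetric. Its Haar measure is a constant multiple of $\exp(-\sigma_w(\log a))$, since $w\Theta\subset\Pi^+$ implies $\sigma_{\Theta,w}=\sigma_w$. Let $\Gamma\subset N^+_w[\delta]$ be maximal such that the sets $\gamma R$, $\gamma\in\Gamma$, are pairwise disjoint. By (L2) they lie in the fixed compact set $N^+_w[\delta]N^+_w[\eta]$, which bounds $\#\Gamma$ as claimed. Maximality gives $N^+_w[\delta]\subset\Gamma RR$, and \eqref{eq_net} follows.

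\emph{Step 4.} Write $g=g_2ag_1^{-1}$ by Lemma \ref{lem_cartan}. For each product $O\times O'$ of the cover with $g_1\in O'$, and each $\gamma$ in the corresponding set $\Gamma$, put
\begin{equation*}
  s_\gamma:=g_1\gamma^{-1}g_1^{-1}s.
\end{equation*}
These elements lie in $S$ by \eqref{eq_local}. Given $x\in B$, choose a product containing $(x,g_1)$. By \eqref{eq_local} and \eqref{eq_net},
\begin{equation*}
  g_1^{-1}sx=\gamma(a^{-1}na)\bar nwb_\Theta\mbox{\quad with\ }\gamma\in\Gamma,\ n\in N^+_w[\ep],\ \bar n\in N^-_w[\ep].
\end{equation*}
Since $a$ fixes $wb_\Theta$, (L2) gives
\begin{equation*}
  gs_\gamma x=g_2a\gamma^{-1}g_1^{-1}sx=g_2n(a\bar na^{-1})wb_\Theta\in L.
\end{equation*}
So the union $F$ of the sets $F_0gs_\gamma$ has the required properties.
\end{proof}

We come to the main theorem. Every chain control set has exactly one label $w$ of the kind it requires.

\begin{theorem}\label{thm_main}
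Consider a right-invariant system on $G$ that satisfies the Lie algebra rank condition. Let $E=E_{\Theta,w}$ be a chain control set in $\F_\Theta$, where $w$ is the shortest element of $\WC_{\Theta(\phi)}w\WC_\Theta$. Then $E$ has a neighborhood $Q_0$ with the following property. For every compact set $B\subset\inner E\cup D_{\Theta,w}$ of positive volume there is $C>0$ such that
\begin{equation*}
  C^{-1}\rme^{h_w\tau}\leq r_{\inv}(\tau,B,Q_0)\leq r_{\inv}(\tau,B,E)\leq C\rme^{h_w\tau}\mbox{\quad for all\ }\tau>0.
\end{equation*}
In particular, the invariance entropy and the outer invariance entropy of $(B,E)$ are both equal to
\begin{equation*}
  h_w=\inf_{\tau>0,\ u\in\UC}\frac1\tau(\rho-w\rho)\bigl(\lambda(\psi_{\tau,u})\bigr).
\end{equation*}
\end{theorem}

\begin{proof}
By Lemma \ref{lem_chain}(i) and (iii), $B\subset E\cap\AC_{\Theta,w}$. In particular, $(B,E)$ is admissible. By \eqref{eq_E} and Lemma \ref{lem_chain}(ii), Proposition \ref{prop_lower} applies to $Q=E$ with $\Delta=\Theta(\phi)$. This gives $Q_0$ and the first inequality. The second holds because $E\subset Q_0$.

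For the third, choose $g\in S_\tau$ with $\sigma_w(\kappa(g))=m_w(\tau)$, and apply Proposition \ref{prop_upper} with $V=\inner D_{\Theta,w}\subset E$. Each $f\in F$ has the form $\psi_{t_f,u_f}$ with $t_f\geq\tau$. Every $x\in B$ satisfies $fx\in E$ for some $f\in F$, and by Lemma \ref{lem_noreturn} its trajectory under $u_f$ stays in $E$ on $[0,t_f]$. So the controls $u_f$ form a $(\tau,B,E)$-spanning set with at most $C\exp(m_w(\tau))$ elements. Proposition \ref{prop_rates}(iii) completes the proof.
\end{proof}

\begin{remark}
By \eqref{eq_norm},
\begin{equation*}
  \rme^{-h_w}=\lim_{\tau\to\infty}\ \sup_{u\in\UC}\|z(\tau,u)\|_w^{1/\tau}.
\end{equation*}
So $\rme^{-h_w}$ is the joint spectral radius of the cocycle $z$ in the module $V_w$ of highest weight $w\rho-\rho$. By Proposition \ref{prop_rates}, the finite-time quantity $m_w(\tau)/\tau$ approximates $h_w$ with an error $O(1/\tau)$. Note also that $h_w$ depends on $\Theta$ only through the choice of $w$.
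\end{remark}

In \cite[Sec.~5]{DK1}, the unstable space at $(u,x)\in\MC_\Theta(w)$ is defined as the set of values at $x$ of the vector fields induced by $\Ad(q(u))\fn^+_{\Theta(\phi)}$. These spaces form a continuous invariant bundle. Let $J^+_\tau(u,x)$ be the absolute determinant of the derivative of $\psi_{\tau,u}$ on the unstable space. The next corollary is the formula of \cite{DK2}, now with no condition on the center bundle.

\begin{corollary}
Under the assumptions of Theorem \ref{thm_main},
\begin{equation*}
  h_{\inv}(B,E)=\min_{(u,x)\in\MC_\Theta(w)}\ \limsup_{\tau\to\infty}\frac1\tau\log J^+_\tau(u,x).
\end{equation*}
\end{corollary}

\begin{proof}
Let $\Delta=\Theta(\phi)$. By (L4) and Lemma \ref{lem_reduced}(i), the points of $\MC_\Theta(w)$ over $u$ are $x=q(u)kwb_\Theta$, $k\in K_\Delta$. Write $z(\tau,u)k=k'an$ with $k'\in K_\Delta$ and $an\in AN^+(\Delta)$. The element $an$ fixes $wb_\Theta$. The values of $\fn^+_\Delta$ at this point form a quotient of $\fn^+_\Delta$ whose weights are the roots in $\Pi_w$. So $an$ has determinant $\exp(\sigma_w(\log a))=|z(\tau,u)ke_w|^{-1}$ on this space. Since $q(u)k$ and $q(\theta_\tau u)k'$ are bounded,
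\begin{equation*}
  \log J^+_\tau(u,x)=-\log|z(\tau,u)ke_w|+O(1).
\end{equation*}
By Lemma \ref{lem_reduced}(ii), \eqref{eq_norm} and Proposition \ref{prop_rates}, the minimum of $\log J^+_\tau$ over $\MC_\Theta(w)$ differs from $h_w\tau$ by at most a constant $C$. In particular, every growth rate is at least $h_w$. If $\xi_\tau$ is a minimizer, additivity of the cocycle $\log J^+$ gives $\log J^+_t(\xi_\tau)\leq h_wt+2C$ for $0\leq t\leq\tau$. Any limit point of $\xi_\tau$ as $\tau\to\infty$ therefore has growth rate $h_w$.
\end{proof}

\begin{corollary}
Let $v$ and $w$ be $(\Theta(\phi),\Theta)$-reduced with $v<w$ in the Bruhat order. Then $h_v<h_w$. In particular, the entropy in Theorem \ref{thm_main} vanishes only for the attractor $E_{\Theta,1}$.
\end{corollary}

\begin{proof}
There is a chain $v=v_0,\ldots,v_l=w$ with $v_i=r_{\beta_i}v_{i-1}$, where $\beta_i$ and $v_{i-1}^{-1}\beta_i$ are positive roots. Then
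\begin{equation*}
  \sigma_w-\sigma_v=\sum_{i=1}^l\frac{2(\rho,v_{i-1}^{-1}\beta_i)}{(\beta_i,\beta_i)}\beta_i,
\end{equation*}
and all coefficients are positive. Some $\beta_i$ lies outside $\langle\Theta(\phi)\rangle$, because $v$ and $w$ belong to different double cosets. The claim follows from Proposition \ref{prop_rates}(ii).
\end{proof}

\begin{corollary}\label{cor_cont}
Fix $U$ and a system as in Theorem \ref{thm_main}, and let $w$ be $(\Theta(\phi),\Theta)$-reduced. Then $w$ remains reduced for all nearby tuples $(f_0,\ldots,f_m)\in\fg^{m+1}$, and the entropy $h_w$ of $E_{\Theta,w}$ is continuous at the given tuple.
\end{corollary}

\begin{proof}
The rank condition is open, and $h_w$ is upper semicontinuous as an infimum of continuous functions. Enlarge the given system by an additive control with values in the closed $\ep$-ball of $\fg$, and let $\Delta_\ep$ be the flag type of its control flow. Trajectories of sufficiently close systems are trajectories of the enlarged one.

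For any of these systems, with its own set $\FC$, Lemma \ref{lem_chain}(i) and Theorem \ref{thm_morse}(i) give the following criterion. For $q\in\FC$, a simple root $\alpha$ lies in the flag type of the flow iff $qb_0$ and $qr_\alpha b_0$ lie in the same chain control set. Since $\FC$ and the chain control sets grow under enlargement, the flag type of a nearby system is contained in $\Delta_\ep$.

Suppose that $\alpha\in\Delta_\ep$ for arbitrarily small $\ep$, and take $q\in\FC$ for the given system. Fix $\delta,T>0$. For these $\ep$, the enlarged system has $(\delta/2,T)$-chains in both directions between $qb_0$ and $qr_\alpha b_0$. After subdivision, all pieces have duration in $[T,2T]$. If $\ep$ is small, removing the additional control produces $(\delta,T)$-chains of the given system. So $\alpha\in\Theta(\phi)$.

We can thus fix $\ep$ with $\Delta_\ep\subset\Theta(\phi)$. Then $w$ is reduced for the enlarged system and for all nearby systems. Inequality \eqref{eq_super} for the enlarged system holds for all nearby systems with one constant $C$. Hence they all satisfy $h_w\geq(m_w(\tau)-C)/\tau$. For fixed $\tau$, the number $m_w(\tau)$ is continuous in the vector fields. Letting $\tau\to\infty$ gives lower semicontinuity.
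\end{proof}

\begin{example}
Let $G=\Sl(n,\R)$, and denote the Floquet exponents of a periodic control by $\lambda_1\geq\cdots\geq\lambda_n$. The flag type $\Theta(\phi)$ divides $\{1,\ldots,n\}$ into consecutive blocks, whose sizes are the dimensions of the Selgrade bundles. The chain control sets in the Grassmannian of $l$-planes correspond to the $l$-element sets $I$ that meet every block in an initial segment, and Theorem \ref{thm_main} gives
\begin{equation*}
  h_{\inv}(B,E)=\inf_{u\ \mathrm{periodic}}\ \sum_{i\notin I,\ j\in I,\ i<j}(\lambda_i-\lambda_j).
\end{equation*}
For $I=\{k+1\}$ this is the formula on projective space stated in the introduction.

For an explicit case, take $n=2p$ and $\dot x=(H+u(t))x$, where $H=\operatorname{diag}(1_p,-1_p)$ and $u(t)$ is skew-symmetric with operator norm at most $r\in(0,1)$. The rank condition holds. The function $c=\langle Hx,x\rangle/|x|^2$ satisfies
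\begin{equation*}
  \frac{\rmd}{\rmd t}\log|x|=c,\qquad\dot c\geq2\sqrt{1-c^2}\left(\sqrt{1-c^2}-r\right).
\end{equation*}
So $c$ increases while $|c|<c_*:=\sqrt{1-r^2}$. Hence projective space is not a chain control set, and no Floquet exponent lies in $(-c_*,c_*)$. Proposition \ref{prop_rates}(ii) for $u=0$ then shows that there are two blocks of size $p$. Deforming $u$ to $0$ shows that $\lambda_p\geq c_*$ and $\lambda_{p+1}\leq-c_*$. All exponents equal $\pm c_*$ for the constant control $u=r\left(\begin{smallmatrix}0&-1_p\\1_p&0\end{smallmatrix}\right)$. If $I$ has $k$ elements in the first block, we obtain
\begin{equation*}
  h_{\inv}(B,E)=2(p-k)(l-k)\sqrt{1-r^2}.
\end{equation*}
For $0<k<p$ these chain control sets are not hyperbolic.
\end{example}

The closures of the control sets $D_{\Theta,w}$ are the chain control sets precisely when $\Theta(S)=\Theta(\phi)$, see \cite[Thm.~3.9]{ADS}. The next theorem does not assume this.

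\begin{theorem}\label{thm_control}
Consider a right-invariant system on $G$ that satisfies the Lie algebra rank condition. Let $D=D_{\Theta,w}$, where $w$ is the shortest element of $\WC_{\Theta(S)}w\WC_\Theta$, and let $B\subset\inner D$ be compact and of positive volume. Then
\begin{equation*}
  \inf\left\{h_{\inv}(B,Q)\ :\ Q\subset\inner D\mbox{ compact},\ (B,Q)\mbox{ admissible}\right\}=h_w.
\end{equation*}
If $v$ is the shortest element of $\WC_{\Theta(\phi)}w\WC_\Theta$, then $h_v\leq h_{\inv}(B,D)\leq h_w$. In particular, $h_{\inv}(B,D)=h_w$ if $v=w$, which is the case if $\Theta(S)=\Theta(\phi)$.
\end{theorem}

\begin{proof}
By Theorem \ref{thm_st}(i) and Lemma \ref{lem_cells}(iii), Proposition \ref{prop_lower} applies with $\Delta=\Theta(S)$ to every compact $Q\subset\inner D$. So the infimum is at least $h_w$.

Choose a compact set $B_1$ with nonempty interior and $B\subset B_1\subset\inner D$. Given $\tau>0$, apply Proposition \ref{prop_upper} to $B_1$, to $V=\inner B_1$, and to a minimizer of $\sigma_w\circ\kappa$ on $S_\tau$. Write $f=\psi_{t_f,u_f}$ with $t_f\geq\tau$ for $f\in F$, and put
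\begin{equation*}
  Q:=\bigcup_{f\in F}\left\{\psi_{t,u_f}x\ :\ 0\leq t\leq t_f,\ x\in B_1\cap f^{-1}B_1\right\}.
\end{equation*}
This set is compact, and it lies in $\inner D$ by Lemma \ref{lem_noreturn}. Concatenating the controls $u_f$ shows that $(B,Q)$ is admissible and that $r_{\inv}(j\tau,B,Q)\leq(\#F)^j$. Hence $h_{\inv}(B,Q)\leq(m_w(\tau)+C)/\tau$, which tends to $h_w$ by Proposition \ref{prop_rates}(i). This proves the formula and the bound $h_{\inv}(B,D)\leq h_w$. The lower bound follows from $D\subset E_{\Theta,w}=E_{\Theta,v}$ and Theorem \ref{thm_main}.
\end{proof}

The last example shows that the equality $h_{\inv}(B,D)=h_w$ can fail if $v\neq w$.

\begin{example}
On $G=\Sl(2,\R)\times\Sl(2,\R)$ consider the system given by the pairs
\begin{equation*}
  \begin{pmatrix}u_1/2&u_2\\u_3&-u_1/2\end{pmatrix},\quad
  \begin{pmatrix}(3+u_1)/2&u_4\\u_5&-(3+u_1)/2\end{pmatrix},\qquad u\in[-1,1]\times[0,1]^4.
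\end{equation*}
A translation of $u$ puts $0$ into the interior of the control range, and the rank condition holds. In affine coordinates on the product of two projective lines, the induced system is
\begin{equation*}
  \dot x=u_1x+u_2-u_3x^2,\qquad\dot y=(3+u_1)y+u_4-u_5y^2.
\end{equation*}

We claim that $D=(-\infty,0)\times(-\frac12,0)$ is a control set. The signs of the vector fields at the endpoints of the two intervals show that no trajectory enters $D$ from outside. Put $u_2=u_3=u_5=0$. With $u_1=-1$, the equation $\dot y=2y+u_4$ is controllable on $(-\frac12,0)$, while $x$ is multiplied by $\rme^{-t}$. With $u_4=(3+u_1)/8$, the value $y=-\frac18$ is at rest, while $x$ can be moved anywhere in $(-\infty,0)$. Using the first, the second and again the first kind of motion, we can join any two points of $D$. This proves the claim.

The elements of $S$ are pairs of nonnegative matrices, so attracting fixed points in either factor lie in $[0,\infty]$. By Theorem \ref{thm_st}, the only label of $D$ is therefore the longest element $w_0$. The number $\sigma_{w_0}(\lambda(\psi_{\tau,u}))$ is twice the sum of the logarithms of the two spectral radii. The spectral radius of a nonnegative matrix is at least each diagonal entry, and these entries are at least their values for $u_2=\cdots=u_5=0$. Hence
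\begin{equation*}
  \sigma_{w_0}(\lambda(\psi_{\tau,u}))\geq-\int_0^\tau u_1(t)\,\rmd t+\int_0^\tau(3+u_1(t))\,\rmd t=3\tau,
\end{equation*}
with equality for $u=0$. Thus $h_{w_0}=3$.

On the other hand, let $B\subset D$ be compact and of positive volume. There is $\delta>0$ such that, for every $y_0$ in the projection of $B$, the constant control $(-1,0,0,-2y_0,0)$ keeps all states $(x,y)\in D$ with $|y-y_0|<\delta\rme^{-2\tau}$ in $D$ up to time $\tau$. So $h_{\inv}(B,D)\leq2$. Conversely, $\partial\dot y/\partial y\geq2$ on $D$, so a single control serves an interval of $y$-values of length at most $\rme^{-2\tau}$. We conclude that
\begin{equation*}
  h_{\inv}(B,D)=2<3=h_{w_0}.
\end{equation*}
The saving comes from trajectories that approach the boundary of $D$.
\end{example}

\begin{remark}
For $v\neq w$, Theorem \ref{thm_control} gives only bounds for $h_{\inv}(B,D)$, and we do not determine its value in general. For chain control sets, Theorem \ref{thm_main} has no such exceptional case.
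\end{remark}

\end{document}
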